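\documentclass[12pt]{amsart}

\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\sd}{\operatorname{sd}}
\newcommand{\irr}{\operatorname{irr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\fl}[1]{\lfloor #1 \rfloor}

\begin{document}

\title[Regular activation regions]{Regular partitions by one layer of neurons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask how many neurons a layer needs so that a given measurable function $f \colon [-1,1]^n \to [-1,1]$ looks constant to small neural networks on its activation regions, up to a total error $\varepsilon$. The usual argument gives a tower of exponentials, which is unavoidable in the corresponding problems for graphs and for $\mathbb F_2^n$. We show that for neurons the answer is a \emph{single} exponential: $\exp(O(\varepsilon^{-6}))$ neurons suffice for all $f$ and $n$, and $\exp(\Omega(\varepsilon^{-2}))$ can be necessary.
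\end{abstract}

\maketitle

Regularity lemmas go back to Szemer\'edi \cite{sz} and come in two strengths. The weak ones, see for example \cite{fk,ls,ttv}, replace an object by a simple model that passes every test from a given class. The stronger ones cut the object into pieces and allow a different test on each piece, often at the price of a tower of exponentials \cite{gowers,fl,green,hlms}. Thom \cite{thom} proved a lemma of the weak kind for neural networks: to a small network, every bounded function on a hypercube looks like a network whose size does not depend on the dimension. We ask for the lemma of the stronger kind, in which the pieces are the activation regions of a layer of neurons. It turns out that no tower is needed. The reason is that a fixed family of hyperplanes can run a decision tree while keeping secret the answers on all branches that were not taken.

\vspace{0.2cm}

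We use the notation of \cite{thom}. Let $\mu$ be the uniform probability measure on $W_n=[-1,1]^n$, let $\beta(z)=\max(-1,\min(1,z))$, and fix $q\geq 1$. A \emph{neuron} is a function $x\mapsto\beta(\langle x,\xi\rangle+c)$ with $\xi\in[-q,q]^n$ and $c\in\mathbb R$, and a \emph{layer} is a map $W_n\to W_N$ whose $N$ components are neurons. The class $F(d,r)$ of $(d|r)$-representable functions consists of the compositions of $r$ layers of at most $d$ neurons each, followed by one output neuron. It defines the metric
$$\sigma_{(d|r)}(f,g)=\sup_{h\in F(d,r)}\left|\int_{W_n}(f-g)h\,d\mu\right|.$$

A neuron has three \emph{states}: its value is $-1$, lies in $(-1,1)$, or is $1$. The states of the neurons of a layer $\alpha$ divide $W_n$ into convex \emph{activation regions}. We ignore regions of measure zero. For a measurable function $f\colon W_n\to[-1,1]$, let $f_C$ be its mean on the region $C$, and put
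$$\irr_{(d|r)}(f,\alpha)=\sum_{C}\sigma_{(d|r)}(f1_C,f_C1_C).$$
This measures how well $f$ can be told from its regional means by someone who first sees the state of every neuron of $\alpha$ and then chooses a $(d|r)$-network. If it is at most $\varepsilon^2$, then on all regions $C$ outside a set of measure $\varepsilon$, the function $f-f_C$ is $(\varepsilon,d|r)$-invisible in the sense of \cite{thom} for the normalized measure on $C$.

Let $N(\varepsilon,d|r)$ be the least $N$ such that every $f$, in every dimension $n$, admits a layer $\alpha$ of at most $N$ neurons with $\irr_{(d|r)}(f,\alpha)\leq\varepsilon$. Our question is how this number grows. Theorems \ref{upper} and \ref{lower} show that for fixed $d,r,q$ and $\varepsilon\to0$,
$$\exp\big(\Omega(\varepsilon^{-2})\big)\leq N(\varepsilon,d|r)\leq\exp\big(O(\varepsilon^{-6})\big).$$

We have not found this question in the literature. The standard method adds neurons for the best test on each of the up to $3^N$ regions. Each new neuron also cuts the regions it was not meant for, so $N$ is exponentiated in each of $O(\varepsilon^{-2})$ steps. For graphs, with the analogous sum as the measure of irregularity, Fox and Lov\'asz \cite{fl} showed that a tower of this height is necessary. The closest relative of our problem is Green's regularity lemma \cite{green}, with characters of $\mathbb F_2^n$ in place of neurons. There a decision tree of polynomial depth suffices, but a fixed list of characters must have tower length \cite{green,hlms}. Jones \cite{jones}, following O'Donnell, Servedio, Tan and Wan, likewise obtains polynomial depth for trees of coordinate queries and a tower for a fixed set of coordinates. Multicalibration \cite{hkrr,cdv} gives regular partitions of polynomial complexity, but the parts are level sets of the \emph{output} of a circuit, and the test does not see the inner gates. In dimension one, our problem is a form of the regularity lemma for words \cite{app,fkt}. For a different use of regularity in the study of bounded networks, see \cite{szegedy}.

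\vspace{0.2cm}

Let us fix some conventions. Throughout, $X$ is uniform on $W_n$. We call a real random variable $V$ \emph{log-concave} if it is constant or has a log-concave density, and we write $\sd(V)$ for its standard deviation. We use two standard facts, see \cite[Section 5]{lv}. An affine function of a uniform point of a convex body is log-concave. The density of a non-constant log-concave variable $V$ is at most $1/\sd(V)$. The second part of the next lemma is an easy relative of the noise stability of halfspaces \cite{peres}.

\begin{lemma}\label{mono}
Let $\chi\colon\mathbb R\to[-1,1]$ be monotone.
\begin{enumerate}
\item[(i)] If $V$ is log-concave and $\|V-V'\|_2\leq\gamma\sd(V)$, then $\E|\chi(V)-\chi(V')|\leq6\sqrt\gamma$.
\item[(ii)] Let $J_1,\dots,J_s$ be disjoint sets of coordinates, and let $X^i$ arise from $X$ by resampling the coordinates in $J_i$. Then every affine function $\ell$ satisfies
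$$\sum_{i=1}^s\E|\chi(\ell(X))-\chi(\ell(X^i))|\leq8s^{3/4}.$$
\end{enumerate}
\end{lemma}

\begin{proof}
In (i) we may assume $\gamma\leq1$ and $\tau:=\sqrt\gamma\sd(V)>0$. The event $|V-V'|>\tau$ has probability at most $\gamma$ and contributes at most $2\gamma$. Its complement contributes at most
$$\frac1{\sd(V)}\int_{\mathbb R}|\chi(t+\tau)-\chi(t-\tau)|\,dt\leq4\sqrt\gamma.$$
In (ii) we have $\|\ell(X)-\ell(X^i)\|_2=\gamma_i\sd(\ell(X))$ with $\sum_i\gamma_i^2\leq2$. Now apply (i) and H\"older's inequality.
\end{proof}

Put $L=(qd)^r$. An \emph{observer} is a function on a Euclidean space of the form
$$h=G(\beta\circ\ell_1,\dots,\beta\circ\ell_d),$$
where the $\ell_i$ are arbitrary affine functions and $G\colon W_d\to[-1,1]$ is $L$-Lipschitz for the $1$-norm. Every element of $F(d,r)$ is an observer. The class of observers contains the constant $1$ and is closed under change of sign and under precomposition with affine maps.

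Fix $f\colon W_n\to[-1,1]$. A discrete random variable $T$, defined on the same probability space as $X$, is called \emph{$\eta$-regular} if there is a function $g$ with values in $[-1,1]$ such that
\begin{equation}\label{reg}
\E\big[(f(X)-g(T))\,h_T(X)\big]\leq\eta\quad\text{for every family of observers }(h_t).
\end{equation}
The integrand lies in $[-2,2]$. Hence a change on an event of probability $\kappa$, or a change of the law by $\kappa$ in total variation, alters such an expectation by at most $4\kappa$.

An \emph{arrangement} of size $N$ is a list of $N$ affine functions $\ell$. Its \emph{cells} are defined by the truth values of the inequalities $\ell\geq0$. We call it $\eta$-regular if the cell containing $X$ is an $\eta$-regular random variable.

\begin{lemma}\label{layer}
An $\eta$-regular arrangement of size $N$ gives a layer $\alpha$ of $N$ neurons with $\irr_{(d|r)}(f,\alpha)\leq2\eta$.
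\end{lemma}

\begin{proof}
For small $\kappa>0$, the functions $\beta(1+\kappa\ell)$ are neurons whose activation regions are the cells. By \eqref{reg}, we have $\sum_C\sup_h|\int_C(f-g(C))h\,d\mu|\leq\eta$. Taking $h=1$ gives $\sum_C\mu(C)|f_C-g(C)|\leq\eta$. Add the two inequalities.
\end{proof}

From now on let $0<\delta\leq1/100$, and put
$$k_0=\lceil4/\delta^2\rceil,\qquad m=dk_0,\qquad D=\lceil(24dL/\delta)^2\rceil.$$
The \emph{energy} of $T$ is $\mathcal E(T)=\|\E[f(X)\mid T]\|_2^2\in[0,1]$. We need the usual increment argument in the following form.

\begin{lemma}\label{energy}
If $T$ is not $\delta$-regular, then there are affine functions $\ell_{t,1},\dots,\ell_{t,d}$ for each value $t$ of $T$, with the following property. Let $T'$ be a discrete variable that determines $T$. Suppose that, conditionally on each event $T=t$, each $V=\ell_{t,i}(X)$ is log-concave and has $L^2$-distance at most $\sd(V)/D$ from a function of $T'$. Then $\mathcal E(T')>\mathcal E(T)+\delta^2/4$.
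\end{lemma}

\begin{proof}
Put $g=\E[f(X)\mid T]$ and $g'=\E[f(X)\mid T']$. Choose observers with $\E[(f(X)-g)h_T(X)]>\delta$, and let the $\ell_{t,i}$ be the affine functions of $h_t$. Replacing them by their approximations gives a $[-1,1]$-valued function $h'$ of $T'$. By Lemma \ref{mono}(i), $\E|h_T(X)-h'|\leq6dL/\sqrt D\leq\delta/4$. Therefore
$$\|g'-g\|_2\geq\E[(g'-g)h']=\E[(f(X)-g)h']>\delta/2.$$
Finally, $\mathcal E(T')-\mathcal E(T)=\|g'-g\|_2^2$.
\end{proof}

When the dimension is not too large, a grid is good enough.

\begin{lemma}\label{grid}
There is a $\delta$-regular arrangement of size at most $nD^{k_0}$.
\end{lemma}

\begin{proof}
Divide each axis into $D^k$ equal intervals, and let $T_k$ be the resulting cube that contains $X$. Let $X'$ be the centre of $T_{k+1}$. Conditionally on $T_k$, every affine $\ell$ satisfies $\|\ell(X)-\ell(X')\|_2=\sd(\ell(X))/D$. By Lemma \ref{energy}, some $T_k$ with $k<k_0$ is $\delta$-regular.
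\end{proof}

In large dimension we start from an adaptive procedure. Put
$$A=\lceil2m/\delta\rceil,\qquad K=\lceil2ADm/\delta\rceil,\qquad p=\delta(2K)^{-m},\qquad\Lambda=20AD/p^2.$$
A \emph{tree} is a family of affine functions $\ell_b$ on $W_n$, indexed by the words $b$ over $\mathbb Z$ of length less than $m$. Let $\zeta_1,\dots,\zeta_m$ be uniform on $[0,A]$, independent of each other and of $X$. The \emph{transcript} of the tree is $T=(b_1,\dots,b_m)$, where
\begin{equation}\label{answer}
\ell_{b_1\dots b_{j-1}}(X)+\zeta_j=b_j+\theta_j,\qquad b_j\in\mathbb Z,\quad\theta_j\in[0,1).
\end{equation}
The noise $\zeta_j$ will make it harmless to disclose the fractional parts $\theta_j$.

\begin{lemma}\label{tree}
Let $\nu\in\mathbb N$ and $n\geq\nu(2K)^{2m}\Lambda^2/\delta^2$. There is a tree such that
\begin{enumerate}
\item[(i)] its transcript is $13\delta$-regular,
\item[(ii)] $\Prob(\max_j|b_j|\geq K)\leq3\delta$,
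\item[(iii)] $\|\ell_b(X)\|_2\leq\Lambda$ for all $b$, and
\item[(iv)] there are $\nu$ coordinates on which no $\ell_b$ depends.
\end{enumerate}
\end{lemma}

\begin{proof}
We build a preliminary tree in rounds of $d$ questions. Let $T_k=(b_1,\dots,b_{dk})$. Conditionally on a value $t$ of $T_k$ of positive probability, $(X,\zeta_1,\dots,\zeta_{dk})$ is uniform on a convex set, so affine functions of $X$ are log-concave. If $T_k$ is not $\delta$-regular, the next $d$ questions after $t$ are the functions $\ell_{t,i}$ of Lemma \ref{energy}, normalized to have conditional mean $0$ and conditional standard deviation $AD$. Constant functions, and the questions after a value of probability zero, are replaced by $0$. Each answer differs by at most $A$ from the value of the question at $X$, so Lemma \ref{energy} applies to $T_{k+1}$. Thus some $T_k$ with $k<k_0$ is $\delta$-regular. Let all later questions be $0$. Their answers are independent of $(X,T_k)$, so the transcript $T$ is $\delta$-regular.

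Since $\E|b_j|\leq2AD$, we have $\Prob(\max_j|b_j|\geq K)\leq\delta$. Call a word \emph{heavy} if its letters lie in $(-K,K)$ and $T$ begins with it with probability at least $p$. Prefixes of heavy words are heavy, and $T$ is heavy with probability at least $1-2\delta$.

Let $b$ be heavy of length less than $m$, with $\ell_b\neq0$. Then $\ell_b(X)$ has conditional second moment $(AD)^2$ on an event of probability at least $p$. Hence $\Prob(|\ell_b(X)|\leq2AD)\geq3p/4$. The density bound gives $\sd(\ell_b(X))\leq6AD/p$, and Chebyshev's inequality then gives $|\E\ell_b(X)|\leq14AD/p^2$. So $\|\ell_b(X)\|_2\leq\Lambda$.

There are at most $(2K)^m$ heavy words of length less than $m$. Choose the $\nu$ coordinates for which the sum over these words of the squared coefficients of $\ell_b$ is smallest. For heavy $b$, let $\ell'_b$ be $\ell_b$ with these coefficients set to zero. For all other $b$, let $\ell'_b=0$. The new tree satisfies (iii) and (iv). By the Cauchy--Schwarz inequality,
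$$\sum_{b\text{ heavy}}\E|\ell_b(X)-\ell'_b(X)|\leq(2K)^m\Lambda\sqrt{\nu/n}\leq\delta.$$
Since $\zeta_j$ is uniform modulo $1$, we have $\Prob(\fl{y+\zeta_j}\neq\fl{y'+\zeta_j})\leq|y-y'|$ for all real $y,y'$. Thus, with probability at least $1-3\delta$, the new transcript equals $T$ and is heavy. This proves (i) and (ii).
\end{proof}

\vspace{0.2cm}

The main step is to replace the tree by an arrangement whose cell reveals the transcript and almost nothing else about $X$. For the moment we allow auxiliary coordinates, and we combine two devices.

The first is geometric. Let $U$ and $\pi$ be affine functions, with $|\pi|$ much smaller than an integer $R$. The hyperplanes $RU=i$ and $RU+\pi=i$, for $0\leq i\leq R$, stay close to the slab $0\leq U\leq1$. Inside the slab they reveal $\pi$ up to an error of $1$. Away from it they only reveal on which side of the slab the point lies.

The second comes from cryptography. Put the value $0$ on one vertex of a graph, a secret on another, and random values on the rest. The differences along a set of edges reveal the secret exactly when these edges connect the two vertices. This is the secret sharing scheme of Benaloh and Rudich, see \cite{beimel}, and its use to disclose a secret under a condition is due to Gertner, Ishai, Kushilevitz and Malkin \cite{gikm}. We attach a slab to each edge, so that the position of the point decides which differences are disclosed. The graph that guards the next question is a cyclic cover which adds up these differences.

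The parameters of the construction are
$$H=\lceil2^mm/\delta\rceil,\qquad Q=2KH,\qquad M=(2Q^3)^m,$$
$$B=2MH\Lambda/\delta,\qquad R=\lceil4BM/\delta\rceil.$$

\begin{lemma}\label{secret}
Let $(\ell_b)$ be a tree with properties {\rm(i)--(iii)} of Lemma \ref{tree}, and let $(X,Z)$ be uniform on $W_n\times W_M$. There are an arrangement on $W_n\times W_M$ of size at most $4MR^m$ and a $[-1,1]$-valued function $g$ on its cells such that the cell $C$ of $(X,Z)$ satisfies
$$\E\big[(f(X)-g(C))\,h_C(X,Z)\big]\leq45\delta$$
for every family $(h_C)$ of observers on $\mathbb R^{n+M}$. The functions of the arrangement depend on $x\in W_n$ only through the $\ell_b$.
\end{lemma}

\begin{proof}
\emph{The construction.} Represent $\mathbb Z/Q$ by the integers in $[-KH,KH)$. For a word $a=(a_1,\dots,a_j)$ over $\mathbb Z/Q$, put $\bar a=(\fl{a_1/H},\dots,\fl{a_j/H})$. For each such word of length $j\leq m$, we construct a graph $\Gamma_a$ of \emph{level} $j$ with two distinct \emph{terminals} $o_a$ and $t_a$. The graphs are pairwise disjoint. Each edge $e$ of level $j$ carries an affine function $U_e$ on $W_n\times W_M$ and a set $I_e\subset\{0,\dots,R^j-1\}$.

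After affine rescaling, distinct coordinates of $Z$ provide a variable $u$ uniform on $[0,1]$, the noise variables $\zeta_1,\dots,\zeta_m$, and a \emph{mask} $\pi_w$ uniform on $[-B,B]$ for each non-terminal vertex $w$ of level less than $m$. In particular, $T$ and $\theta=(\theta_1,\dots,\theta_m)$ in \eqref{answer} are now functions of $(X,Z)$. At the terminals of level $j<m$ we put
$$\pi_{o_a}=0,\qquad\pi_{t_a}=H\big(\ell_{\bar a}(x)+\zeta_{j+1}\big).$$
Note that $\E|\pi_{t_a}|\leq H(\Lambda+A)\leq2H\Lambda$.

The graph of level $0$ is a single edge $e$ between its terminals, with $U_e=u$ and $I_e=\{0\}$. Suppose that $\Gamma_a$ has been constructed and has level less than $m$. For each of its edges $e$, order the endpoints as $w_0,w_1$ and put
$$U_e^0=RU_e,\qquad U_e^1=RU_e+\pi_{w_1}-\pi_{w_0},\qquad I_e^*=\{i\in\mathbb Z:\fl{i/R}\in I_e\}.$$
Form a new graph with vertices $(w,c)$ and $(e,c)$, where $w$ and $e$ run over the vertices and edges of $\Gamma_a$ and $c\in\mathbb Z/Q$. For each $e$, each $\iota\in\{0,1\}$ and all $c,c'\in\mathbb Z/Q$, it has an edge $(e,\iota,c,c')$ joining $(e,c)$ to $(w_\iota,c+c')$. This edge carries the function $U_e^\iota$ and the set $\{i\in I_e^*:i\equiv c'\bmod Q\}$. For each letter $c$, let $\Gamma_{ac}$ be a fresh copy of this graph, with terminals $(o_a,0)$ and $(t_a,c)$.

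A graph of level $j$ has $(2Q^2)^j$ edges and at most twice as many vertices. So the levels below $m$ have at most $M/15$ edges and $2M/15$ vertices in total. Since $m+1\leq M/8$, there are enough auxiliary coordinates.

The arrangement consists of the functions $U_e^\iota-i$ and $U_e^\iota-i-1$, where $e$ has level less than $m$, $\iota\in\{0,1\}$ and $i\in I_e^*$. Its size is at most $4MR^m$. To know the cell is precisely to know, for all these $e,\iota,i$, whether $\fl{U_e^\iota}$ is less than, equal to or greater than $i$.

\smallskip
\emph{Open paths.} At a given point $(x,z)$, we declare the edge of level $0$ \emph{open}. We declare $(e,\iota,c,c')$ open if $e$ is open and $\fl{U_e^\iota}\equiv c'\bmod Q$. Which edges of level $j$ are open depends only on $x$, $u$, the noise variables and the masks of level less than $j$.

In each graph $\Gamma_{ac}$, an open edge $e$ of $\Gamma_a$ gives rise to $Q$ disjoint open paths of length two. They join $(w_0,y)$ to $(w_1,y+\fl{U_e^1}-\fl{U_e^0})$, for $y\in\mathbb Z/Q$. Apart from isolated vertices, the open subgraph of $\Gamma_{ac}$ is therefore a $Q$-sheeted cover of the subdivided open subgraph of $\Gamma_a$. By induction, all open subgraphs are forests. Moreover, by unique path lifting, there is exactly one word $a^{(j)}$ of each length $j\leq m$ whose terminals are joined by an open path, and this path has length $2^j$.

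The integer $\fl{U_e^1}-\fl{U_e^0}$ differs from $\pi_{w_1}-\pi_{w_0}$ by less than $1$. Summing along the path, we obtain for $j<m$ and $a=a^{(j)}$ that
\begin{equation}\label{step}
a^{(j+1)}=ac,\quad\text{where $c\equiv y\bmod Q$ for an integer $y$ with }|y-\pi_{t_a}|<2^j.
\end{equation}

Let $\Omega$ be the event that
$$|b_j|<K,\qquad\dist(\theta_j,\mathbb Z)>\frac{2^{m-1}}H,\qquad|\pi_{t_a}|\leq B,\qquad\dist(U_e,\mathbb Z)>\frac\delta{2M}$$
for all $1\leq j\leq m$ and all $a$ and $e$ of level less than $m$. Each $\theta_j$ is uniform on $[0,1)$. Each $U_e$ is uniform modulo $1$, being a positive integer multiple of $u$ plus a variable independent of $u$. So the four conditions fail with probability at most $3\delta$, $\delta$, $\delta$ and $\delta$, respectively, and $\Prob(\Omega)\geq1-6\delta$.

On $\Omega$ we have $\overline{a^{(j)}}=(b_1,\dots,b_j)$ for all $j$. Indeed, if this holds for $a=a^{(j)}$, then $\pi_{t_a}=H(b_{j+1}+\theta_{j+1})$. The integer $y$ in \eqref{step} then satisfies $\fl{y/H}=b_{j+1}$ and lies in $[-KH,KH)$. On $\Omega$ we also have $|U_e^\iota/R-U_e|\leq2B/R\leq\delta/(2M)$, so that
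\begin{equation}\label{nested}
\fl{U_e^\iota/R}=\fl{U_e}.
\end{equation}
Hence $\fl{U_e^\iota}\in I_e^*$ if and only if $\fl{U_e}\in I_e$. By induction on the level, this happens if and only if $e$ is open. It follows that on $\Omega$ the cell determines $\fl{U_e^\iota}$ for all open $e$ of level less than $m$. Thus it determines the open edges of all levels, the word $a^{(m)}$, and finally $T$.

Let $g_0$ be a function as in \eqref{reg} for the $13\delta$-regular variable $T$. By what we just proved, we can define $g$ so that $g(C)=g_0(T)$ on $\Omega$.

\smallskip
\emph{What else the cell reveals.} Let $a$ have length $j<m$. If $a\neq a^{(j)}$, put $\tilde\pi_w=\pi_w-\pi_{t_a}$ for the vertices $w$ in the open component of $t_a$. In all other cases put $\tilde\pi_w=\pi_w$. Then $\pi$ and $\tilde\pi$ have the same differences along open edges. We have $\tilde\pi_{o_a}=0$ for all $a$, and on $\Omega$,
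\begin{equation}\label{terminal}
\tilde\pi_{t_a}=\begin{cases}H(b_{j+1}+\theta_{j+1})&a=a^{(j)},\\0&a\neq a^{(j)}.\end{cases}
\end{equation}
Let $S$ consist of $u$, $\theta$, the $\tilde\pi_w$ for non-terminal $w$, and the unused coordinates of $Z$. We claim:
\begin{enumerate}
\item[(a)] On $\Omega$, the cell $C$ is a function $C(T,S)$ of $(T,S)$.
\item[(b)] On $\Omega$, we have $Z=\Phi_{T,S}(X)$ for an affine map $\Phi_{T,S}$ determined by $(T,S)$.
\item[(c)] The law of $(X,T,S)$ is within $2\delta$ in total variation of that of $(X,T,S')$, for some $S'$ independent of $(X,T)$.
\end{enumerate}

Suppose that, on $\Omega$, we have computed from $(T,S)$ the open edges of level $j<m$ and the values of $U_e$ on them. For $j=0$ this is immediate. Then we know $a^{(j)}$, and by \eqref{terminal} all $\tilde\pi_w$ of level $j$. Hence we know $U_e^0$ and $U_e^1$ for the open edges of level $j$, which gives the required data for level $j+1$. In particular, $(T,S)$ determines all open components. Now (b) follows, since $\zeta_j=b_j+\theta_j-\ell_{b_1\dots b_{j-1}}(X)$, and since each mask of $\Gamma_a$ is either $\tilde\pi_w$ or $\tilde\pi_w+\pi_{t_a}$, and we know which.

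For (a) we must compare $\fl{U_e^\iota}$ with each $i\in I_e^*$. If $e$ is open, we know $U_e^\iota$. Otherwise $e=(e',\iota',c,c')$, with $U_e=U_{e'}^{\iota'}$ and $I_e\subset I_{e'}^*$. By induction on the level, we know how $\fl{U_e}$ compares with $\fl{i/R}\in I_e$. These two numbers are different, because $e$ is not open. By \eqref{nested}, $\fl{U_e^\iota}$ compares with $i$ in the same way. This proves (a). The recursions above are measurable, and we extend $C(T,S)$ and $\Phi_{T,S}$ by a fixed cell and a fixed affine map wherever they are undefined.

For (c), first condition on all variables except the masks. The passage from $\pi$ to $\tilde\pi$ translates the masks of each level by amounts that depend only on masks of lower levels. It is therefore a bijection preserving Lebesgue measure. So the density of the new masks nowhere exceeds the value of the uniform density on the box $\prod_w[-B,B]$, and their distance from that uniform law is the probability that they leave the box. This requires $|\pi_w|>B-|\pi_{t_a}|$ for some mask of some $\Gamma_a$. After averaging, its probability is at most $M\cdot2H\Lambda/B=\delta$. At a cost of $\delta$, we may thus replace the new masks by uniform variables independent of everything else.

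Next, given $X$, the vector $Y=T+\theta$ has constant density $A^{-m}$ on the set
$$\big\{Y\in\mathbb R^m:0\leq Y_j-\ell_{\fl{Y_1}\dots\fl{Y_{j-1}}}(X)\leq A\text{ for all }j\big\}.$$
Whenever this set contains $T+[0,1)^m$, the conditional law of $\theta$ given $(X,T)$ is uniform. This is the case if all $\zeta_j$ lie in $[1,A-1]$, and hence with probability at least $1-2m/A\geq1-\delta$. Since $u$ and the unused coordinates are independent of $(X,T,\theta)$, this proves (c).

\smallskip
\emph{Conclusion.} By (a) and (b), on $\Omega$ the integrand in the lemma equals
$$(f(X)-g_0(T))\,h_{C(T,S)}\big(X,\Phi_{T,S}(X)\big).$$
Replace $S$ by $S'$ and condition on $S'$. The second factor is then an observer in $X$ that depends only on $T$, so the expectation is at most $13\delta$. The original expectation is therefore at most $13\delta+4\cdot6\delta+4\cdot2\delta=45\delta$.
\end{proof}

We can now prove the regularity lemma.

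\begin{theorem}\label{upper}
There is an absolute constant $C_0$ such that the following holds. Let $n,d\geq1$, $r\geq0$ and $0<\varepsilon\leq1$, and let $f\colon W_n\to[-1,1]$ be measurable. Then there is a layer $\alpha\colon W_n\to W_N$ such that
\begin{enumerate}
\item $\irr_{(d|r)}(f,\alpha)\leq\varepsilon$, and
\item $\log N\leq C_0\,d^2\varepsilon^{-4}\big(d\varepsilon^{-2}+r\log(qd)\big)$.
\end{enumerate}
\end{theorem}

What is left is to find the auxiliary coordinates inside $W_n$, although $f$ may depend on all coordinates. We try many disjoint blocks and use the near-orthogonality of the resulting errors. Since observers have no bound on their first-layer weights, the proof also covers tests by arbitrary halfspaces.

\begin{proof}
Put $\delta=\varepsilon/100$, $s=\lceil(dL/\delta^2)^4\rceil$ and $n_0=sM(2K)^{2m}\Lambda^2/\delta^2$. By Lemma \ref{layer}, it suffices to find a $50\delta$-regular arrangement of the stated size. If $n<n_0$, Lemma \ref{grid} gives one of size at most $n_0D^{k_0}$.

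Let $n\geq n_0$. Take the tree of Lemma \ref{tree} with $\nu=sM$. Divide the $\nu$ coordinates it ignores into blocks $J_1,\dots,J_s$ of size $M$, and write $y$ for the remaining coordinates of $x$. In the arrangement of Lemma \ref{secret}, the cell of $(x,z)$ depends only on $(y,z)$, and we denote it by $C(y,z)$. Substituting $z=x_{J_i}$ gives an arrangement on $W_n$ for each $i$. Suppose that none of these is $50\delta$-regular. Then there are observers $h_{i,C}$ such that the functions
$$g_i(x)=g\big(C(y,x_{J_i})\big),\qquad\psi_i(x)=h_{i,C(y,x_{J_i})}(x)$$
satisfy $\langle f-g_i,\psi_i\rangle>50\delta$ in $L^2(W_n,\mu)$.

Let $E_i$ average over the coordinates in $J_i$, and put $\Delta_i=1-E_i$. These operators are commuting orthogonal projections. Let $X[Z]$ be $X$ with the block $J_i$ replaced by $Z$, and let $C$ be the cell of $(X,Z)$. Lemma \ref{secret} gives
$$\langle E_if-g_i,\psi_i\rangle=\E\big[(f(X)-g(C))\,h_{i,C}(X[Z])\big]\leq45\delta.$$
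Hence $\langle f,\Delta_i\psi_i\rangle>5\delta$ for all $i$. Since $\|f\|_2\leq1$ and $\langle\Delta_i\psi_i,\Delta_j\psi_j\rangle=\langle\Delta_j\psi_i,\Delta_i\psi_j\rangle$, we obtain
$$25\delta^2s^2<\Big\|\sum_i\Delta_i\psi_i\Big\|_2^2\leq s+\sum_i\sum_{j\neq i}\|\Delta_j\psi_i\|_2^2.$$
In the notation of Lemma \ref{mono}(ii),
$$\|\Delta_j\psi_i\|_2^2=\tfrac12\E|\psi_i(X)-\psi_i(X^j)|^2\leq\E|\psi_i(X)-\psi_i(X^j)|.$$
Once $y$ and $x_{J_i}$ are fixed, $\psi_i$ is a single observer in the other blocks. So Lemma \ref{mono}(ii) bounds each inner sum by $8dLs^{3/4}$. This yields $25\delta^2<9dLs^{-1/4}\leq9\delta^2$, a contradiction. Thus there is a $50\delta$-regular arrangement of size at most $4MR^m$.

Finally, put $\lambda=m+\log L$ and note that $\log(d/\delta)\leq m$. With absolute implied constants, the logarithms of $D,A,K,H,Q,s$ are $O(\lambda)$, and those of $1/p,\Lambda,M,B,R,n_0$ are $O(m\lambda)$. In both cases $\log N=O(m^2\lambda)$. Since $m=O(d\varepsilon^{-2})$ and $\log L=r\log(qd)$, the theorem follows.
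\end{proof}

One exponential is necessary, even when the tests are single neurons.

\begin{theorem}\label{lower}
There is an absolute constant $c_0>0$ such that for all sufficiently small $\varepsilon>0$, there are $n$ and $f\colon W_n\to[-1,1]$ for which every layer $\alpha$ with $\irr_{(1|0)}(f,\alpha)\leq\varepsilon$ has at least $\exp(c_0\varepsilon^{-2})$ neurons. In particular, $N(\varepsilon,d|r)\geq\exp(c_0\varepsilon^{-2})$ for all $d\geq1$ and $r\geq0$.
\end{theorem}

A random walk indexed by scales is the familiar obstruction for partitions into intervals, compare \cite{fkt}. We have to place it in high dimension, where neurons with bounded weights can detect it, and to handle arbitrary activation regions there.

\begin{proof}
Let $m\geq30$ be an integer, unrelated to the earlier parameters, and put $k=\lceil10\sqrt m\rceil$. For $t\in\mathbb R$ let $\omega_j(t)=(-1)^{\fl{2^jt}}$. Run the walk $\omega_1(t)+\dots+\omega_j(t)$ until it reaches $\pm k$ or until $j=m$, and let $f_0(t)$ be its final value divided by $k$. Call $t$ \emph{free} if the walk does not reach $\pm k$. By Kolmogorov's inequality, the points of $[0,1)$ that are not free have measure at most $1/100$. If a dyadic interval $I$ of length $2^{-j}$, with $0\leq j<m$, contains a free point, then orthogonality of martingale differences gives
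\begin{equation}\label{haar}
\int_If_0(t)\,\omega_{j+1}(t)\,dt=|I|/k.
\end{equation}

Let $n$ be a large multiple of $s=2^m$. Put $V=\sqrt{3/n}\sum_iX_i$ and define $f$ by $f(X)=f_0(V)$. The density of $V$ is unimodal and at most $1$, so the density of $V$ modulo $1$ is at most $2$. Hence $V$ is free with probability at least $49/50$.

Let $\alpha$ be a layer of $N\leq2^{m/4}/80$ neurons. Write $v_C$ for the conditional standard deviation of $V$ on the region $C$, and call $C$ \emph{thin} if $v_C<v_0:=40\cdot2^{-m}$. Divide the coordinates into $s$ equal blocks. The state of a neuron, coded as $-1,0,1$, is a monotone function of an affine function. By Lemma \ref{mono}(ii), there is an $i$ such that $X$ and $X^i$ lie in different regions with probability at most $8Ns^{-1/4}\leq1/10$. Let $V^i$ be the value of $V$ at $X^i$. Since $X$ and $X^i$ are both uniform,
$$\E\big[|V-V^i|\,;\ X\text{ and }X^i\text{ lie in the same thin region}\big]\leq2v_0.$$
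Also, $V-V^i$ is log-concave with variance $2/s$. The thin regions therefore have total measure at most
$$\frac1{10}+\frac1{10}+\Prob(|V-V^i|\leq20v_0)\leq\frac15+40v_0\sqrt{s/2}\leq\frac14.$$
The regions with $v_C>20$ have total measure at most $1/400$. Those on which $V$ is free with conditional probability at most $1/2$ have total measure at most $1/25$. So the remaining regions have total measure at least $1/2$.

Let $C$ be one of them, put $v=v_C$, and let $\rho\leq1/v$ be the log-concave density of $V$ on $C$. The set $J=\{\rho\geq1/(100v)\}$ is an interval. Separating the points further than $4v$ from the mean, we see that its complement has $\rho$-mass at most $1/16+8/100<3/20$. Choose $j$ with $v/40<2^{-j}\leq v/20$, so that $0\leq j<m$. The dyadic intervals of length $2^{-j}$ contained in $J$ have total $\rho$-mass at least $1-3/20-1/10=3/4$. Hence one of them, say $I$, contains a free point. Put
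$$\Psi=\frac{\omega_{j+1}}{|I|\rho}\ \text{ on }I,\qquad\Psi=0\ \text{ elsewhere}.$$
On $C$, the variable $\Psi(V)$ has mean zero, and by \eqref{haar} its covariance with $f(X)$ is $1/k$. Since $|\Psi|\leq4000$ and $\rho$ is unimodal, $\Psi$ has total variation at most $24000$. Writing $\Psi$ as an integral of threshold functions, we find $\tau$ such that the covariance of $f(X)$ and $\operatorname{sign}(V-\tau)$ on $C$ has absolute value at least $1/(12000k)$.

The neuron $\beta(\sqrt{n/3}\,(V-\tau))$ has all weights equal to $1$. On $C$, it differs from $\operatorname{sign}(V-\tau)$ with conditional probability at most $2\sqrt{3/n}/v_0$. If $n$ is large enough in terms of $m$, its covariance with $f(X)$ on $C$ therefore has absolute value at least $1/(24000k)$. Summing over the remaining regions gives
$$\irr_{(1|0)}(f,\alpha)\geq\frac1{48000k}>\frac{10^{-6}}{\sqrt m}.$$
Taking $m=\fl{10^{-12}\varepsilon^{-2}}$ proves the first assertion. The second follows from $F(1,0)\subset F(d,r)$.
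\end{proof}

Together, the two theorems give $\log\log N(\varepsilon,d|r)=\Theta(\log(1/\varepsilon))$ for fixed $d,r,q$. We have not determined the exact power of $1/\varepsilon$ in $\log N(\varepsilon,d|r)$, which lies between $2$ and $6$. Unlike the argument of \cite{thom}, our upper bound uses that $\mu$ is a log-concave product measure.

\end{document}
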